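\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\renewcommand{\hat}{\widehat}

\title{How Many Daily Betas Can Be Estimated at Once?\\
Sharp Limits under $\rho$-Mixing Microstructure Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

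\begin{document}
\maketitle

\begin{abstract}
Dynamic realized beta models are fitted to estimates of $n$ daily integrated betas, each computed from $m$ noisy prices.
The theory of Kim, Oh, Song, and Wang (2022) assumes that the largest daily error is $O_p(m^{-1/4}\sqrt{\log n})$.
We determine when any estimator can meet this requirement.
We consider a continuous-time regression with bounded coefficients and jumps of bounded intensity, observed with noise that has moments of all orders and $\rho$-mixing coefficients $O(k^{-v})$, $v>2$.
For $n\to\infty$ with $\log n\le c\log^2m$, the minimax rate of the largest error is
\[
m^{-1/4}\sqrt{\log n}\;2^{\log n/(8v\log m)},
\]
up to an arbitrarily small change in $v$.
As long as $\log n=o(\sqrt m)$, the assumed rate is attainable if and only if $n$ is at most polynomial in $m$.
Uniform consistency has a sharp threshold at $\log n\sim v\log^2m/(2\log2)$.
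On a single day, the minimax probability of a small fixed error is $\exp\{-(v+o(1))\log^2m/(2\log2)\}$, so no estimator has sub-exponential tails over this class.
\end{abstract}

\section{Introduction}

The integrated beta summarizes an asset's exposure to the market over one trading day.
It can be estimated from intraday prices by aggregating local regressions; see \citet{JR} and \citet{AKX} for exact prices and \citet{Chen} for noisy prices.
Since microstructure noise is serially dependent, \citet{KOSW} adopted the polynomially $\rho$-mixing noise of \citet{JLZ}.
They constructed a realized integrated beta ($RIB$) estimator and proved a central limit theorem with rate $m^{-1/4}$, where $m$ is the number of observations per day.
The later version by \citet{OKW} keeps this noise model.

A dynamic analysis uses many days at once.
To fit their dynamic realized beta (DR Beta) model to $n$ days, \citet[Assumption 3(e)]{KOSW} required
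\begin{equation}\label{target}
\max_{i\le n}|RIB_i-I\beta_i|=O_p\big(m^{-1/4}\sqrt{\log n}\big).
\end{equation}
Their Theorem 2 uses this condition with no restriction on $n$, and their Remark 4 supports it by asserting that the beta estimators have sub-exponential tails.
For serially independent noise, such bounds are available for integrated covariances.
In particular, truncated pre-averaging estimators have sub-Gaussian deviations down to error probabilities of about $e^{-\sqrt m}$ \citep{FK,SKF}.
Under polynomial $\rho$-mixing the situation is less clear.
Each fixed moment of a partial sum has the same order as under independence \citep{Shao}, but Bernstein inequalities such as that of \citet{MPR} need much faster mixing.
To our knowledge, the attainable confidence levels have not been determined for this noise model.

In this paper, we find how far \eqref{target} can be extended, allowing any estimator in place of $RIB$.
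We work in a version of the non-parametric model of \citet{KOSW} with uniformly bounded coefficients and mixing exponent $v>2$.
First, for $\log n\le c\log^2m$, we show that the rate in \eqref{target} must be multiplied by $2^{\log n/(8v\log m)}$, and that the constant $8v$ is sharp.
Thus \eqref{target} is achievable for every polynomial number of days, while a superpolynomial number forces a slower rate.
Second, we show that the largest number of days over which uniform consistency is possible is $m^{(v/2+o(1))\log_2m}$.
Third, we obtain the exact logarithmic order of the one-day error probability.
It rules out sub-exponential tails, even for one fixed and known noise law with sub-Gaussian marginals.

Both sides of the problem rest on one fact: under $\rho$-mixing, an atypical stretch of $\ell$ observations can be doubled in length at the price of a factor of about $\ell^{-v}$ in probability.
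For the lower bounds, we build a noise with rare episodes that imitate a common factor in the two prices.
Their lengths have a log-normal tail, and the short episodes are statistically invisible.
Long rare excursions are a familiar source of counterexamples in large deviation theory \citep{BJV,BD}; the work here is to control the maximal correlation with the exact exponent.
For the upper bounds, we prove a $\rho$-mixing counting inequality modeled on that of \citet{HJ}; see \citet{Pel} for a $\phi$-mixing relative.
Asking which confidence levels any estimator can reach follows \citet{DLLO}, who studied the mean of independent data.

Section \ref{sec2} gives the model and the episodic noise.
Section \ref{sec3} presents the estimator and the matching bounds, and Section \ref{sec4} concludes.
The proofs are in the Appendix.

\section{The model and episodic noise}\label{sec2}

We write $|\cdot|$, $\|\cdot\|_2$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms, and $\|\cdot\|_{L_p}$ for moment norms.
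Logarithms are natural unless a base is shown, and limits are taken as $m\to\infty$.
We fix $v>2$, $K\ge10$, and constants $K_p\ge2\sqrt p$ for $p\ge2$.

The log prices of the market and the asset form an $(\cF_t)$-adapted process $X=X^c+X^d$, where $X^d$ is a step process and
\[
dX^c_{1,t}=\mu_{1,t}dt+\sigma_tdB_t,\qquad
dX^c_{2,t}=\beta_tdX^c_{1,t}+\mu_{2,t}dt+q_tdW_t
\]
for independent Brownian motions $B$ and $W$.
The targets are $I\beta_i=\int_{i-1}^i\beta_tdt$, $i\le n$.
At tick $l=0,\dots,nm$, the recorded price is
\[
Y_l=X_{l/m}+\Theta_{l/m}\chi_l,\qquad \Theta_t=\mathrm{diag}(\vartheta_{1,t},\vartheta_{2,t}),\quad \vartheta_{1,t},\vartheta_{2,t}\ge0 .
\]
Let $\rho_k$ be the maximal correlation between square-integrable functions of $(\chi_l)_{l\le0}$ and of $(\chi_l)_{l\ge k}$.

\begin{assumption}\label{A1}
The sequence $(\chi_l)_{l\in\mathbb Z}$ is stationary and independent of $\cF_\infty$.
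Its two coordinates have mean $0$, variance $1$, and $L_p$ norms at most $K_p$.
Moreover, $\rho_k\le Kk^{-v}$ for all $k\ge1$.
\end{assumption}

\begin{assumption}\label{A2}
\begin{enumerate}
\item[(a)] Each of $\sigma^2$, $\beta$, $\vartheta_1$, and $\vartheta_2$ is the sum of a step process and a continuous It\^o process whose drift and diffusion coefficients are bounded by $K$. The step part of $\beta$ is zero.
\item[(b)] All step processes, including $X^d$, move only at the jumps of a counting process $\Lambda$ with intensity at most $K$.
\item[(c)] The processes $\mu_1,\mu_2,q,\sigma^2,\sigma^{-2},\beta,\vartheta_1,\vartheta_2$ are bounded by $K$.
\end{enumerate}
\end{assumption}

Let $\cP$ be the class of laws satisfying both assumptions.
The level $X_0$ is unrestricted, so by an estimator we mean any function of the returns $Y_l-Y_{l-1}$, $l\le nm$.
We study
\[
\cR_{n,m}(x)=\inf_{\hat{I\beta}}\ \sup_{\PP\in\cP}\ \PP\Big(\max_{i\le n}|\hat{I\beta}_i-I\beta_i|\ge x\Big).
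\]
Our lower bounds use the following noise, in which $e=(1,1)^\top/\sqrt2$.

\begin{definition}\label{D1}
Let $u>v$, let $N$ be an integer with $64N\le m$, and let $\xi$ be a centered stationary Gaussian sequence. Put
\[
\varepsilon=m^{-2v-3},\qquad \psi(x)=\frac{u\log^2(x\vee N)}{2\log2},\qquad
p(\ell)=\frac{e^{-\psi(\ell)}}{\sum_{j=1}^me^{-\psi(j)}},\quad 1\le\ell\le m .
\]
Independently, each tick starts an episode with probability $\varepsilon$.
Each episode has an independent length $\ell$ with law $p$ and an independent copy of $\xi$.
An episode started at $s$ is active at $s,\dots,s+\ell-1$, except that the next start terminates it.
With independent $z_l\sim N(0,I_2)$, the episodic noise is $\tilde\chi_l=z_l+e\xi_l$ if an episode is active at $l$, and $\tilde\chi_l=z_l$ otherwise.
\end{definition}

\begin{proposition}\label{P1}
Suppose that the covariance matrix $\Gamma$ of $64N$ consecutive values of $\xi$ satisfies
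\begin{equation}\label{hide}
\|\Gamma\|_2\le1/2\quad\text{and}\quad\|\Gamma\|_F^2\le\log m .
\end{equation}
If $N$ exceeds a constant depending only on $u$ and $v$, then $\tilde\chi$ has $\rho_k\le k^{-v}$ for all $k\ge1$.
After scaling to unit variance, it satisfies Assumption \ref{A1}.
\end{proposition}

Proposition \ref{P1} imposes no mixing condition on $\xi$.
It only asks that $\xi$ be hard to detect over $64N$ ticks.
An episode coincides with a given day with probability about $\varepsilon p(m)$, and
\begin{equation}\label{cost}
-\log\{\varepsilon p(m)\}\le\frac{u}{2\log2}(\log^2m-\log^2N)+(2v+4)\log m .
\end{equation}

\section{Optimal estimation over many days}\label{sec3}

\subsection{An estimator with sharp concentration}\label{sec31}

We describe the estimator for the first day; the other days are treated in the same way.
For an integer $b\le m^{1/4}$, let $J=b^2$, $k=\lfloor m/J\rfloor$, and $h=k/m$.
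With $g_r(x)=\sqrt2\sin(r\pi x)$, define the pre-averaged return vectors
\[
Z_{jr}=h^{-1/2}\sum_{l=1}^{k-1}g_r(l/k)(Y_{jk+l}-Y_{jk+l-1}),\qquad 0\le j<J,\quad r=1,2,
\]
and let $Z_{jr,1}$ denote the first coordinate.
We estimate the vector $\Sigma_t=(\sigma_t^2,\beta_t\sigma_t^2)^\top$ on block $j$ by
\[
\hat\Sigma_j=\sum_{r=1}^2a_rZ_{jr,1}Z_{jr}\,\mathbf 1\{|Z_{j1}|\vee|Z_{j2}|\le m^{1/50}\},\qquad(a_1,a_2)=(4/3,-1/3).
\]
Group the blocks into $b$ windows $w$ of $b$ consecutive blocks.
Let $f(x)$ be the projection of $x_2/\max\{x_1,1/(2K)\}$ onto $[-2K,2K]$, and set
\begin{equation}\label{est}
\hat{I\beta}_1=\frac1b\sum_wf\Big(\frac1b\sum_{j\in w}\hat\Sigma_j\Big).
\end{equation}
The ingredients are known.
The sine weights come from \citet{Reiss}, the cancellation of noise bias between two scales from \citet{ZMA}, and the plug-in step from \citet{JR}.
What matters here is the choice of $b$.

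\begin{thm}\label{T1}
For $0<u<v$, there are $c,C>0$ such that the following holds for large $m$.
If $1\le\tau\le c\log^2m$ and $b=\lfloor m^{1/4}2^{-\tau/(8u\log m)}\rfloor$, then
\[
\sup_{\PP\in\cP}\PP\Big(|\hat{I\beta}_1-I\beta_1|\ge Cm^{-1/4}\sqrt\tau\,2^{\tau/(8u\log m)}\Big)\le Ce^{-\tau}.
\]
\end{thm}

For $\tau=O(\log m)$, this is a sub-Gaussian bound with the usual block length $k\asymp\sqrt m$.
For larger $\tau$, the estimator uses longer blocks to reduce its exposure to the noise.

\subsection{The minimax rate}

Define
\[
r_{n,m}(u)=m^{-1/4}\sqrt{\log n}\;2^{\log n/(8u\log m)} .
\]
The next theorem shows that no estimator avoids the last factor.

\begin{thm}\label{T2}
For $0<v_-<v<v_+$, there are $c,C>0$ such that, if $n\to\infty$ and $\log n\le c\log^2m$, then
\[
\cR_{n,m}\big(Cr_{n,m}(v_-)\big)\to0\qquad\text{and}\qquad\cR_{n,m}\big(c\,r_{n,m}(v_+)\big)\to1 .
\]
The first limit is attained by \eqref{est} with $b=\lfloor m^{1/4}2^{-\log n/(8v_-\log m)}\rfloor$.
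\end{thm}

\begin{corollary}\label{C1}
Let $n\to\infty$ and $\log n=o(\sqrt m)$.
Some estimator satisfies \eqref{target} uniformly over $\cP$ if and only if $\log n=O(\log m)$.
\end{corollary}

\begin{remark}
The condition $\log n=o(\sqrt m)$ only says that the rate in \eqref{target} tends to zero.
The constant $8v$ arises as follows.
An episode that imitates a beta shift of size $ym^{-1/4}\sqrt{\log m}$ can satisfy \eqref{hide} with $N\asymp m/y^8$.
Extending it to a full day takes about $8\log_2y$ doublings, each of which costs a factor of about $m^{-v}$.
\end{remark}

\subsection{The limit of uniform consistency}

We now ask only that the errors be small.
The upper bounds below replace pre-averaging by local medians of means, as described in Appendix \ref{appT3}.

\begin{thm}\label{T3}
Let $c_v=v/(2\log2)$.
\begin{enumerate}
\item[(a)] If $\limsup\log n/\log^2m<c_v$, then $\cR_{n,m}(m^{-a})\to0$ for some $a>0$.
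If $\liminf\log n/\log^2m>c_v$, then $\cR_{n,m}(1/16)\to1$.
\item[(b)] For each fixed $x\in(0,1/16]$,
\[
\cR_{1,m}(x)=\exp\{-(c_v+o(1))\log^2m\}.
\]
\item[(c)] Along a subsequence of $m$, part (b) remains true when $\cP$ is replaced by two of its members that do not depend on $m$.
They have deterministic smooth coefficients, no jumps, and the same noise law, whose marginals are sub-Gaussian.
\end{enumerate}
\end{thm}

\begin{remark}
For $v\ge4$, the two laws in (c) satisfy Assumptions 1 and 2 of \citet{KOSW}.
Those assumptions therefore do not imply sub-exponential tails for $RIB$ or for any other estimator.
They do not even imply a bound $\exp(-m^c)$ for a fixed small error.
On the other hand, the regime $(n\log n)^2=o(m)$ of their Theorem 3 lies on the attainable side of Corollary \ref{C1}.
Our results concern the measurement of the daily betas in the non-parametric class $\cP$.
They are not lower bounds for the DR Beta parameters, whose estimation can average errors over days.
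\end{remark}

\section{Conclusion}\label{sec4}

Under polynomially $\rho$-mixing noise and bounded coefficients, integrated betas can be estimated at the rate $m^{-1/4}\sqrt{\log n}$ over any polynomial number of days.
Beyond that range the mixing exponent enters the minimax rate, and it also fixes the horizon at which uniform consistency is lost.

Two questions remain.
Between $\log n=c\log^2m$ and the threshold $c_v\log^2m$, we have shown that a polynomial rate is attainable, but we have not identified its exact exponent.
Also, for superpolynomial $n$ our estimator in Theorem \ref{T2} needs a lower bound on $v$, and we do not know the cost of adapting to it.

\appendix
\section{Appendix}

Throughout, $m$ is large.
The positive constants $c$ and $C$ may depend on $v$, $K$, $(K_p)$, and fixed exponents such as $u$ and $\eta$, but not on $m$, $n$, $\tau$, or $\PP$.
We use three known results.

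\begin{enumerate}
\item[(F1)] Let $\xi_1,\dots,\xi_M$ be centered functions of consecutive disjoint blocks of $\chi$.
Under Assumption \ref{A1}, Theorem 1.1 of \citet{Shao} gives, for $p\ge2$,
\[
\Big\|\max_{l\le M}\Big|\sum_{j\le l}\xi_j\Big|\Big\|_{L_p}\le C_p\sqrt M\max_j\|\xi_j\|_{L_p}.
\]
\item[(F2)] Let $\Delta_j$ be martingale differences whose conditional $p$th absolute moments are at most $p!\,s_j^p$ for $p\ge2$, with constants $s_j\le s$, and let $V=\sum s_j^2$.
Bernstein's inequality gives $\PP\{|\sum\Delta_j|>C(\sqrt{Vx}+sx)\}\le2e^{-x}$.
If instead $|\Delta_j|\le s$, the same bound holds after intersecting with the event that the conditional variances sum to at most $V$ \citep{Fre}.
\item[(F3)] For probability laws, $\int\min(dP_0,dP_1)\ge\frac12e^{-\mathrm{KL}(P_0,P_1)}$ \citep[Lemma 2.6]{Tsy}.
If $P_i=N(0,S_i)$ and $D=S_1-S_0$, the two directed Kullback--Leibler divergences sum to $\frac12\mathrm{tr}(S_0^{-1}DS_1^{-1}D)$.
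\end{enumerate}

\subsection{Proof of Proposition \ref{P1}}

The sequence $\tilde\chi$ is stationary.
Given the starts and lengths, its coordinates are centered Gaussian with variances in $[1,5/4]$, which gives the moment bounds.
Since episodes have length at most $m$, we have $\rho_k=0$ for $k\ge m$.

Let $k<m$, and let $U$ and $V$ be centered, unit-variance functions of $(\tilde\chi_l)_{l\le0}$ and $(\tilde\chi_l)_{l\ge k}$.
Let $\cD$ be the event that an episode started at or before $0$ is active at $k$.
It is contained in the event $\cD_0$ that some start lies in $(-m,0]$, and $\PP(\cD_0)\le\varepsilon m\le1/2$.
Let $V'$ be the value of $V$ after deleting all episodes started at or before $0$.
Then $V'$ is independent of $(U,\mathbf 1_{\cD_0})$ and equals $V$ off $\cD$.
Hence $\E V'^2\le2$ and $\E[UV']=0$, so
\begin{equation}\label{UV}
|\E[UV]|=|\E[U(V-V')\mathbf 1_\cD]|\le\E[|UV|\mathbf 1_\cD]+\sqrt{2\varepsilon m}.
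\end{equation}
Partition $\cD$ into events $\cD_{ij}$, $i,j\ge1$, on which the episode starts at $1-i$ and has length $\ell=i+j+k-1\le m$.
We have $\PP(\cD_{ij})\le\varepsilon p(\ell)$.
Write $\bar p(i)=\sum_{\ell\ge i}p(\ell)$.

\emph{Long episodes: $\ell>64N$.}
Let $\mathcal A_i$ be the event that an episode started at $1-i$ is active at $0$.
Let $\mathcal B_j$ be the event that an episode is active at $k$ and is scheduled to end at $k+j-1$.
Each family is disjoint, and
\[
\PP(\mathcal A_i)=\varepsilon(1-\varepsilon)^{i-1}\bar p(i)\ge\tfrac12\varepsilon\bar p(i),\qquad
\PP(\mathcal B_j)=\sum_{l=0}^{m-j}\varepsilon(1-\varepsilon)^lp(l+j)\ge\tfrac12\varepsilon\bar p(j).
\]
The law of $U$ given $\cD_{ij}$ is its law given $\mathcal A_i$.
Since $\xi$ is stationary, the law of $V$ given $\cD_{ij}$ is its law given $\mathcal B_j$.
Put $U_i^2=\E[U^2|\mathcal A_i]$ and $V_j^2=\E[V^2|\mathcal B_j]$, so that $\sum\varepsilon\bar p(i)U_i^2\le2$ and $\sum\varepsilon\bar p(j)V_j^2\le2$.
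Applying the Cauchy--Schwarz inequality twice,
\begin{equation}\label{long}
\sum_{\ell>64N}\E[|UV|\mathbf 1_{\cD_{ij}}]\le\sum_{\ell>64N}\varepsilon p(\ell)U_iV_j
\le2\Big\{\sum_{\ell>64N}\frac{p(\ell)^2}{\bar p(i)\bar p(j)}\Big\}^{1/2},
\end{equation}
where the sums run over pairs $(i,j)$.

If $i\wedge j\le\ell/64$, the last summand is at most $e^{\psi(\ell/64)-\psi(\ell)}\le C\ell^{-6u}$.
Otherwise $i$ and $j$ lie in $(\ell/64,63\ell/64)$, because $i+j\le\ell$.
The function $\psi$ is increasing and concave on $[N,\infty)$, so
\[
\psi(i)+\psi(j)\le2\psi(\ell/2)\le2\psi(\ell)-2u\log\ell+C .
\]
Also $\psi'\le C\ell^{-1}\log\ell$ on $[\ell/64,\ell]$.
Summing $p$ over $[i,i+\ell/(64\log\ell)]$ therefore gives $\bar p(i)\ge c\,p(i)\ell/\log\ell$, and likewise for $j$.
In both cases the summand is at most $C\ell^{-2u-2}\log^2\ell$.
Each $\ell>k$ arises from at most $\ell$ pairs.
Thus \eqref{long} is at most $C(k\vee N)^{-u}\log(k\vee N)$, which is at most $k^{-v}/2$ for large $N$.

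\emph{Short episodes: $\ell\le64N$.}
Let $\PP_0$ be the law given $\cD_{ij}$ when the crossing episode's copy of $\xi$ is replaced by zero.
Given all starts and lengths, the likelihood ratio $\mathcal L$ of the original law to $\PP_0$ compares $N(0,I+\Gamma')$ with $N(0,I)$, where $\Gamma'$ is a principal submatrix of $\Gamma$.
Its second moment is $\det(I-\Gamma'^2)^{-1/2}\le\exp\|\Gamma\|_F^2\le m$ by \eqref{hide}.

Under $\PP_0$, the variables $U$ and $V$ are independent.
The law of $V$ is its original law given that no start lies in $(k-m,k]$, so $\E_0V^2\le2$.
The past under $\PP_0$ is obtained by cutting off, at tick $-i$, the episode then active, and allowing no signal on $[1-i,0]$.
An episode whose age would be $i'$ at that tick reaches it with probability $\bar p(i')$.
It ends there by itself with probability $p(i')\ge\bar p(i')/m$, since $p$ is non-increasing.
The original process has no start in $[1-i,0]$ with probability at least $1/2$.
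Hence the $\PP_0$-law of the past is at most $2m$ times its original law, and $\E_0U^2\le2m$.
It follows that
\[
\E[|UV|\mid\cD_{ij}]\le(\E_0\mathcal L^2\,\E_0U^2\,\E_0V^2)^{1/2}\le2m .
\]
The short episodes thus contribute at most $2\varepsilon m^2$ to \eqref{UV}.
Since $2\varepsilon m^2+\sqrt{2\varepsilon m}\le m^{-v}/2$, we obtain $\rho_k\le k^{-v}$. \done

\subsection{Proof of Theorem \ref{T1}}

\subsubsection{Counting atypical blocks}

\begin{lemma}\label{L1}
Fix $\eta>0$ and $0<u<v$, and let Assumption \ref{A1} hold.
Take $M$ consecutive blocks of $L\ge m^\eta$ ticks with $ML\le2m$, and for each block an event determined by $\chi$ on that block.
Let $T$ be the number of these events that occur, and suppose $\PP(T\ge1)\le m^{-\eta}$.
Then, for all $r\ge1$,
\begin{equation}\label{count}
\PP(T\ge r)\le m^C\exp\Big[-\frac{u}{2\log2}\{\log^2(rL)-\log^2L\}\Big]\le m^Ce^{-u\log L\,\log_2r}.
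\end{equation}
In particular, $\PP(T\ge m^{\eta'})\le e^{-c\log^2m}$ for each fixed $\eta'>0$.
\end{lemma}

\pf{Lemma \ref{L1}}
Write $Q(r)=\PP(T\ge r)$ and $D=\lceil\log_2M\rceil$.
We first show that, for integers $r,g\ge1$,
\begin{equation}\label{HJ}
Q(2r+g)\le Q(r)\{Q(r)+D\rho_{gL}\}.
\end{equation}
On $\{T\ge r\}$, let $\alpha$ and $\alpha'$ be the positions of the $r$th occurrence from the left and from the right.
If $T\ge2r+g$, then $\alpha<\alpha'-g$.
The set $\{(i,j):1\le i<j\le2^D\}$ is the disjoint union of the rectangles $I'\times I''$, where $I'$ and $I''$ are the two halves of a dyadic interval.
The events $\{\alpha\in I'\}$ and $\{\alpha'\in I''+g\}$ are separated by $g$ blocks.
If their probabilities are $p'$ and $p''$, their intersection has probability at most $p'p''+\rho_{gL}\sqrt{p'p''}$.
The products $p'p''$ sum to at most $Q(r)^2$.
On each of the $D$ dyadic levels, the square roots sum to at most $Q(r)$ by the Cauchy--Schwarz inequality.
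This proves \eqref{HJ}.

Choose $u'\in(u\vee1,v)$ and $\theta\in(0,1)$ with $u'/\log\gamma\ge u/\log2$, where $\gamma=2+\theta$.
Let $r_0=1$ and $r_{s+1}=2r_s+\lceil\theta r_s\rceil$, so that $\gamma^s\le r_s\le2\gamma^s-1$.
Put $x_s=(\gamma^sL)^{-u'}$.
Since $L^{v-u'}/D\to\infty$, \eqref{HJ} gives
\[
Q(r_{s+1})\le Q(r_s)\{Q(r_s)+x_s/2\}.
\]
The factor in braces is at most $m^{-\eta/2}$, so $Q(r_s)\le m^{-\eta s/2}$.
As $x_s\ge(2m)^{-v}3^{-vs}$, we get $Q(r_s)\le x_s/2$ for $s\ge8v/\eta$.
From then on $Q(r_{s+1})\le x_sQ(r_s)$.
Hence, for all $s$,
\[
Q(r_s)\le m^C\prod_{i<s}x_i=m^C\gamma^{u's/2}\exp\Big[-\frac{u'}{2\log\gamma}\{\log^2(\gamma^sL)-\log^2L\}\Big].
\]
We may assume $r\le M$.
Take the largest $s$ with $r_s\le r$.
Then $\gamma^s\le r\le6\gamma^s$, so $\gamma^{u's/2}\le m^C$, and replacing $\gamma^s$ by $r$ changes the exponent by $O(\log m)$.
This proves \eqref{count}. \done

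\subsubsection{Concentration of sums}

\begin{lemma}\label{L2}
Let Assumption \ref{A1} hold, and let $\xi_1,\dots,\xi_M$ be centered functions of consecutive blocks of $k$ ticks of $\chi$.
Suppose that $m^{1/10}\le M\le\sqrt m$, $k\ge\sqrt m/2$, $Mk\le m$, $|\xi_j|\le M^{1/4}$, and $\|\xi_j\|_{L_p}\le C_p$ for all $p$.
Let $S=\sum_j\xi_j$.
\begin{enumerate}
\item[(a)] For each $\eta>0$, $\PP(|S|>m^\eta\sqrt M)\le e^{-c\log^2m}$.
\item[(b)] If $Mk\ge m/2$, $0<u<v$, and $1\le\tau\le c\log^2m$, then
\[
\PP\big(|S|>C\sqrt{M\tau}\,2^{\tau/(2u\log m)}\big)\le Ce^{-\tau}.
\]
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{L2}}
Pad the sequence with zeros to length $2^D<2M$, and let $S(I)$ be the sum over an interval $I$.
Given thresholds $y_d$, call a dyadic interval at depth $d$ exceptional if $|S(I)|>y_d\sqrt{|I|}$.
Let $T_d$ count these intervals.
Starting from the root, split each exceptional interval that is reached.
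This partitions the indices into non-exceptional intervals and exceptional singletons, so
\begin{equation}\label{tree}
|S|\le\sqrt{2M}\Big\{y_0+\sum_{d=1}^D\min(2^d,2T_{d-1})\,y_d2^{-d/2}\Big\}+T_DM^{1/4}.
\end{equation}
If $y_d=m^{\eta'}$ for a fixed $\eta'>0$, then (F1) and Markov's inequality give $\PP(T_d\ge1)\le1/m$.
Lemma \ref{L1} then yields
\begin{equation}\label{deep}
\PP(T_d\ge m^{\eta'})\le e^{-c\log^2m}.
\end{equation}
Taking $\eta'=\eta/3$ at every depth proves (a).

For (b), we first show that
\begin{equation}\label{base}
\PP\big(|S(I)|>C\sqrt{|I|x}\big)\le Ce^{-x}\qquad\text{for }|I|\ge M^{3/4},\ 1\le x\le\log m .
\end{equation}
Treat even and odd indices separately, and let $\mathcal H_j$ be generated by the earlier blocks of the same parity as $j$.
By the definition of $\rho_k$, both $\E[\xi_j|\mathcal H_j]$ and $\E[\xi_j^2|\mathcal H_j]-\E\xi_j^2$ have $L_2$ norm at most $C\rho_k$.
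Hence, outside an event of probability $CM^2\rho_k^2\le C/m$, all conditional means are at most $M^{-1/2}$ in absolute value and all conditional variances are at most $C$.
The conditional means then sum to at most $\sqrt{|I|}$.
Since $M^{1/4}x\le\sqrt{|I|x}$, (F2) gives \eqref{base}.
This also proves (b) for $\tau\le\log m$.

Let $\tau>\log m$.
Choose $u'\in(u,v)$ and $\eta\in(0,1/40)$ with $u'(1-2\eta)\ge u$.
At depths with $2^d\le m^\eta$, take $y_d=C\sqrt{\log m}$.
By \eqref{base}, $\PP(T_d\ge1)\le Cm^{\eta-1}$, and each interval covers $L\ge m^{1-2\eta}$ ticks.
Lemma \ref{L1} with $u'$ gives
\[
\PP(T_d\ge R)\le e^{-\tau}/m,\qquad R=C2^{\tau/(u\log m)}.
\]
For small $c$, we have $R\le m^{\eta/8}$.
At the remaining depths, take $y_d=m^{\eta/8}$ and use \eqref{deep}.
Since $\sum_d\min(2^d,2R)2^{-d/2}\le C\sqrt R$, \eqref{tree} shows that, with probability at least $1-Ce^{-\tau}$,
\[
|S|\le C\sqrt M\big(\sqrt{R\log m}+m^{-\eta/4}\big)+m^{\eta/8}M^{1/4}\le C\sqrt{MR\tau}.
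\]
This is (b). \done

\subsubsection{Error of the estimator}

\pf{Theorem \ref{T1}}
Put $\eta=1/100$ and $t_j=jh$.
For small $c$, we have $m^{1/5}\le b\le m^{1/4}$.
Call an event \emph{likely} if its complement has probability at most $Ce^{-\tau}$.
After decreasing $c$, an intersection of $m$ events with failure probabilities as in Lemma \ref{L2}(a) is likely.
We must show that it is likely that the error is at most $C\sqrt\tau/b$.

\emph{Step 1: the noise in one block.}
Let $d_{rl}=h^{-1/2}\{g_r(l/k)-g_r((l+1)/k)\}$ for $0\le l<k$.
By summation by parts, the noise contributes $\sum_ld_{rl}\Theta_{(jk+l)/m}\chi_{jk+l}$ to $Z_{jr}$.
Its scale is $\lambda=(hk)^{-1/2}$, and our choice of $b$ gives
\begin{equation}\label{lam}
\lambda^2\le4b^4/m\le4\cdot2^{-\tau/(2u\log m)}.
\end{equation}
Let $\kappa_j^0=\max_{r,l_0}|\sum_{l\ge l_0}d_{rl}\chi_{jk+l}|$.
By (F1), $\|\kappa_j^0\|_{L_p}\le C_p\lambda$. Define
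\[
\iota_j=\mathbf 1\{\kappa_j^0\le\lambda m^\eta\},\quad\kappa_j=\iota_j\kappa_j^0,\quad
\nu_{jr}=\iota_j\sum_ld_{rl}\chi_{jk+l},\quad G_j=\sum_ra_r\nu_{jr,1}\nu_{jr}.
\]
With $d_{rl}=0$ outside $0\le l<k$, smoothness of $g_r$ gives, for every integer $x$,
\[
\sum_ld_{rl}d_{r,l+x}=\lambda^2\{r^2\pi^2+O((1+|x|)/k)\}.
\]
The autocovariances of $\chi$ are $O((1+|x|)^{-v})$ with $v>2$, and $\sum_ra_rr^2=0$.
The truncation by $\iota_j$ changes second moments by $O(1/m)$.
Therefore $|\E G_j|\le C/k$.

\emph{Step 2: a decomposition.}
Let $\Theta^c$ be the continuous part of $\Theta$, and put $Z^*_{jr}=\Theta_{t_j}\nu_{jr}+A_{jr}+A'_{jr}$, where
\begin{align*}
A_{jr}&=h^{-1/2}\sum_lg_r(l/k)\big(X^c_{(jk+l)/m}-X^c_{(jk+l-1)/m}\big),\\
A'_{jr}&=\iota_j\sum_ld_{rl}\big(\Theta^c_{(jk+l)/m}-\Theta^c_{t_j}\big)\chi_{jk+l}.
\end{align*}
Then $Z^*_{jr}=Z_{jr}$ whenever $\iota_j=1$ and $\Lambda$ has no jump in $(t_j,t_{j+1}]$.
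Let $\E_j$ denote expectation given $\cF_{t_j}$ and the whole sequence $\chi$.
By independence, conditioning on $\chi$ preserves the It\^o decompositions.
The term $A'_{jr}$ is an integral against $d\Theta^c$ with integrand bounded by $\kappa_j$.
Since the coefficients are bounded,
\[
(\E_j|A_{jr}|^p)^{1/p}\le C\sqrt p,\qquad(\E_j|A'_{jr}|^p)^{1/p}\le C\kappa_j\sqrt{ph},\qquad|\E_jA_{jr}|\le C\sqrt h .
\]
Also $\sum_lg_r(l/k)^2=k$, and $\E_j|\Sigma_t-\Sigma_{t_j}|\le C\sqrt h$ on the block.
Hence $|\E_j[A_{jr,1}A_{jr}]-\Sigma_{t_j}|\le C\sqrt h$.
Let $\Sigma^*_j=\sum_ra_rZ^*_{jr,1}Z^*_{jr}$.
Since $a_1+a_2=1$ and $\sqrt h\le1/b$, we obtain
\begin{equation}\label{dec}
\hat\Sigma_j-\Sigma_{t_j}=\Delta_j+\Delta'_j+R_j+(\hat\Sigma_j-\Sigma_j^*),
\end{equation}
where
\[
\Delta_j=\Sigma^*_j-\E_j\Sigma^*_j,\qquad\Delta'_j=\vartheta_{1,t_j}\Theta_{t_j}(G_j-\E G_j),\qquad|R_j|\le C(1+\kappa_j^2)/b .
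\]
Given $\chi$, the $\Delta_j$ are martingale differences satisfying (F2) with $s_j=C(1+\kappa_j^2)\le Cm^{2\eta}$.
Given $\cF_\infty$, the coordinates of $\Delta'_j/\lambda^2$ are centered functions of consecutive noise blocks.
They have bounded moments and are bounded by $Cm^{2\eta}$, so Lemma \ref{L2} applies to them.

It is likely that
\begin{equation}\label{good}
\sum_j(1+\kappa_j^4)\le CJ\qquad\text{and}\qquad\sum_j|\hat\Sigma_j-\Sigma^*_j|\le Cm^{5\eta}.
\end{equation}
The first bound is Lemma \ref{L2}(a) for the centered $\kappa_j^4$.
For the second, three events are likely: $\Lambda$ has at most $C\tau$ jumps in the day, by its bounded intensity; at most $m^\eta$ of the $\iota_j$ vanish, by Lemma \ref{L1}; and $\max|Z^*_{jr}|\le m^{2\eta}$, by the moment bounds above.
On these events $\hat\Sigma_j=\Sigma_j^*$ for all but $2m^\eta$ indices, and both vectors are always $O(m^{4\eta})$.

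\emph{Step 3: linear and quadratic errors.}
Let $c_j$ be bounded $\cF_{t_j}$-measurable vectors.
Apply (F2) to $\Delta_j$ given $\chi$, and Lemma \ref{L2}(b) to $\Delta'_j$ given $\cF_\infty$.
By \eqref{lam}--\eqref{good}, it is likely that
\begin{align}
\Big|\frac1J\sum_jc_j^\top(\hat\Sigma_j-\Sigma_{t_j})\Big|
&\le\frac CJ\Big\{\sqrt{J\tau}+m^{2\eta}\tau+\lambda^2\sqrt{J\tau}\,2^{\tau/(2u\log m)}+\frac Jb+m^{5\eta}\Big\}\notag\\
&\le C\sqrt\tau/b .\label{lin}
\end{align}
Let $E_w=b^{-1}\sum_{j\in w}(\hat\Sigma_j-\Sigma_{t_j})$. We claim that it is likely that
\begin{equation}\label{quad}
\sum_w|E_w|^2\le C .
\end{equation}
By \eqref{good}, the last two terms of \eqref{dec} contribute $o(1)$.
Put $\zeta_w=b^{-1/2}\sum_{j\in w}\Delta_j$ and $\zeta'_w=b^{-1/2}\sum_{j\in w}\Delta'_j$.
It suffices to bound $\sum_w|\zeta_w|^2$ and $\sum_w|\zeta'_w|^2$ by $Cb$.

By (F2), it is likely that $\max_w|\zeta_w|\le m^{3\eta}$.
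The successive conditional means of $|\zeta_w|^2\wedge m^{6\eta}$ sum to at most $Cb^{-1}\sum_j(1+\kappa_j^4)\le Cb$.
By (F2) again, it is likely that their sum exceeds this by at most $Cm^{6\eta}\sqrt{b\tau}=o(b)$.

By Lemma \ref{L2}(a) in each window, it is likely that $\max_w|\zeta'_w|\le m^\eta$.
Given $\cF_\infty$, the variables $|\zeta'_w|^2\wedge m^{2\eta}$ are functions of consecutive blocks of $bk$ ticks, and they have bounded moments by (F1).
After centering, Lemma \ref{L2}(a) bounds their sum by $Cb+m^\eta\sqrt b$.
This proves \eqref{quad}.

\emph{Step 4: the ratio.}
Let $t_w$ be the start of window $w$, and let $\bar\Sigma_w=b^{-1}\sum_{j\in w}\Sigma_{t_j}$.
Let $O_w$ and $O'_w$ be the oscillations of $\Sigma$ and $\beta$ over the window.
For a continuous It\^o process with bounded coefficients, the squared oscillation over an interval, divided by its length, is conditionally sub-exponential.
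At most $C\tau$ windows contain a jump, and $\beta$ has none.
Thus, by (F2), it is likely that
\begin{equation}\label{osc}
\sum_wO_w'^2\le C\qquad\text{and}\qquad\sum_wO_w^2\le C\tau .
\end{equation}
The same argument on blocks, followed by the Cauchy--Schwarz inequality, gives $|J^{-1}\sum_j\beta_{t_j}-I\beta_1|\le C/b$; the uncovered part of the day has length at most $J/m$.

The function $f$ is bounded, and it equals $x_2/x_1$ near the compact convex set $\{1/K\le x_1\le K,\ |x_2|\le Kx_1\}$, which contains every $\Sigma_t$.
Moreover, $f(\bar\Sigma_w)$ is the $\sigma^2$-weighted average of the $\beta_{t_j}$, $j\in w$.
Hence
\[
\Big|f(\bar\Sigma_w+E_w)-\frac1b\sum_{j\in w}\beta_{t_j}-\nabla f(\Sigma_{t_w})^\top E_w\Big|\le C\big(|E_w|^2+O_w|E_w|+O_wO'_w\big).
\]
Average over $w$.
By \eqref{quad} and \eqref{osc}, the right side averages to at most $C\sqrt\tau/b$.
The gradient term is bounded by \eqref{lin} with $c_j=\nabla f(\Sigma_{t_w})$ for $j\in w$. \done

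\subsection{Proofs of Theorem \ref{T2} and Corollary \ref{C1}}

For $0<\delta\le1$ and $1\le H\le m/2$, let $\xi$ be the stationary Gaussian AR(1) sequence with coefficient $\phi=1-H/m$ and innovation variance $\phi\delta/m$.
Its covariance at lag $l$ is at most $\delta\phi^{|l|}/(2H)$.
The matrix $\Gamma$ of Proposition \ref{P1} therefore satisfies
\begin{equation}\label{Gam}
\|\Gamma\|_2\le\frac{\delta}{2H}\min\Big(64N,\frac{2m}H\Big),\qquad
\|\Gamma\|_F^2\le\frac{16N\delta^2}{H^2}\min\Big(64N,\frac{2m}H\Big).
\end{equation}

\begin{lemma}\label{L3}
Fix $u>v$.
Suppose that $N\to\infty$, $64N\le m$, and this $\xi$ satisfies \eqref{hide}.
For an absolute constant $C_0$, put
\[
\tau_m=\frac{u}{2\log2}(\log^2m-\log^2N)+C_0\delta^2H+(2v+5)\log m .
\]
Then $\cR_{1,m}(\delta/16)\ge e^{-\tau_m}$, and $\cR_{n,m}(\delta/16)\to1$ whenever $\log n\ge\tau_m$.
\end{lemma}

\pf{Lemma \ref{L3}}
Let $\omega_t=\sin^2(\pi t)$, and let $\theta_1,\theta_2,\dots$ be independent $\cF_0$-measurable fair bits.
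On day $i$, let $X$ be a continuous driftless process with spot covariance $I_2+\theta_i\delta\omega_t^2ee^\top$. Then
\[
\sigma_t^2=1+\theta_i\delta\omega_t^2/2,\qquad\beta_t=1-\sigma_t^{-2},\qquad q_t^2=2-\sigma_t^{-2}.
\]
Let $Y_l=X_{l/m}+\omega_{l/m}\tilde\chi_l$, with the episodic noise of Definition \ref{D1}.
After absorbing the standard deviation of $\tilde\chi$ into $\Theta$, this law belongs to $\cP$ by Proposition \ref{P1}.
If $\theta_i=0$, then $I\beta_i=0$.
If $\theta_i=1$, then $I\beta_i\ge\frac\delta3\int_0^1\omega_t^2dt=\delta/8$.
An error below $\delta/16$ therefore identifies $\theta_i$.

Let $P_0$ be the law of one day's returns when the bit is $0$ and one episode covers the day.
Let $P_1$ be their law when the bit is $1$ and no episode is active.
We claim that
\begin{equation}\label{KL}
\mathrm{KL}(P_0,P_1)\le C_0\delta^2H .
\end{equation}
Removing the common independent noise $\omega z$ can only increase the divergence, and the laws then differ only in the direction $e$.
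Since $|1-\phi e^{\mathrm ix}|^2=(1-\phi)^2+\phi|1-e^{\mathrm ix}|^2$, the vector $\sqrt m(\xi_l-\xi_{l-1})_{l\le m}$ has covariance $\delta(I-R)$, where $R$ is the Toeplitz matrix with symbol $(1-\phi)^2/|1-\phi e^{\mathrm ix}|^2$.
Thus $0\le R\le I$ and $\|R\|_F^2\le\mathrm{tr}\,R=m(1-\phi)/(1+\phi)\le H$. Write
\[
\omega_{l/m}\xi_l-\omega_{(l-1)/m}\xi_{l-1}=\omega_{l/m}(\xi_l-\xi_{l-1})+(\omega_{l/m}-\omega_{(l-1)/m})\xi_{l-1}.
\]
After multiplication by $\sqrt m$, the two terms form vectors $\sqrt\delta A_1g$ and $\sqrt\delta A_2g$, with $g$ standard Gaussian.
Here $A_1A_1^\top=\Omega(I-R)\Omega$ for $\Omega=\mathrm{diag}(\omega_{l/m})$, so $\|A_1\|_2\le1$; also $\|A_2\|_F^2\le\pi^2/(2H)$.
The two covariance matrices of the scaled returns are
\[
S_0=I+\delta(A_1+A_2)(A_1+A_2)^\top,\qquad S_1=I+\delta\,\mathrm{diag}\Big(m\int_{(l-1)/m}^{l/m}\omega_t^2dt\Big).
\]
Both dominate $I$, and both are within $C\delta\sqrt H$ of $I+\delta\Omega^2$ in Frobenius norm.
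Now (F3) gives \eqref{KL}.

Let $s_i=(i-1)m+1$.
Reveal the start indicators, lengths, and copies of $\xi$ attached to all ticks other than the $s_i$.
An episode started at $s_i$ ends within day $i$, and $\omega$ vanishes at integer times.
Hence, given the revealed variables, the pairs formed by a day's bit and its returns are independent across days.

Call day $i$ clean if there is no start in $(s_i-m,s_i+m)\setminus\{s_i\}$.
On a clean day, the law of the returns dominates $\varepsilon p(m)P_0$ if $\theta_i=0$, and $(1-\varepsilon)P_1$ if $\theta_i=1$.
By (F3), \eqref{cost}, and \eqref{KL}, the Bayes error for $\theta_i$ is at least
\[
\tfrac14\varepsilon p(m)e^{-C_0\delta^2H}\ge\tfrac m4e^{-\tau_m}.
\]
A day is clean with probability at least $1-2m\varepsilon$, which proves the first assertion.
By Markov's inequality, at least $n/2$ days are clean with probability at least $1-4m\varepsilon$.
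If $\log n\ge\tau_m$, conditional independence shows that all bits are recovered with probability at most $e^{-m/8}+4m\varepsilon\to0$. \done

\pf{Theorem \ref{T2}}
For the upper bound, choose $u\in(v_-,v)$ and apply Theorem \ref{T1} on each day with $\tau=(u/v_-)\log n$.
The total failure probability is at most $Cn^{1-u/v_-}\to0$.

For the lower bound, choose $u\in(v,v_+)$ and write $A=\log n/\log m$.
For $1\le y\le m^{1/25}$, take
\begin{equation}\label{choice}
\delta=ym^{-1/4}\sqrt{\log m},\qquad H=\sqrt m/y^2,\qquad N=\lfloor m/(64y^8)\rfloor .
\end{equation}
By \eqref{Gam}, $\|\Gamma\|_2\le y^5m^{-1/4}\sqrt{\log m}\to0$ and $\|\Gamma\|_F^2\le32Ny^8m^{-1}\log m\le\log m$.
Thus \eqref{hide} holds.
Since $\delta^2H=\log m$ and $\log^2m-\log^2N\le2\log m\log(m/N)$, there is a constant $C_1$ such that
\[
\tau_m\le(8u\log_2y+C_1)\log m .
\]
If $A\ge C_1$, take $y=2^{(A-C_1)/(8u)}$, which is at most $m^{1/25}$ for small $c$.
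Then $\log n\ge\tau_m$, and Lemma \ref{L3} applies.
Since $u<v_+$, we have $2^{A/(8u)}\ge c\sqrt A\,2^{A/(8v_+)}$, so $\delta/16\ge c\,r_{n,m}(v_+)$.

If $A<C_1$, then $r_{n,m}(v_+)\le Cm^{-1/4}\sqrt{\log n}$, and the calculation of \citet{GJ} for independent noise suffices.
Use the prices of Lemma \ref{L3} with $\Theta=I_2$ and independent $N(0,I_2)$ noise, and reveal the noise at integer times.
The days are then independent.
In the direction $e$, the scaled returns under bit $0$ have a covariance matrix $S_0$ with eigenvalues $1+4m\sin^2(\pi j/(2m))$, $0\le j<m$.
Under bit $1$, their covariance matrix satisfies $S_0\le S_1\le S_0+\delta I$.
By (F3), the divergence is at most $\delta^2\,\mathrm{tr}(S_0^{-2})/2\le C\delta^2\sqrt m$.
For $\delta=cm^{-1/4}\sqrt{\log n}$ with small $c$, each bit has Bayes error at least $n^{-1/2}/4$.
The probability of recovering all $n$ bits therefore tends to zero. \done

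\pf{Corollary \ref{C1}}
Sufficiency follows from Theorem \ref{T2}.
For necessity, pass to a subsequence on which $A=\log n/\log m\to\infty$.
If $\log n\le v\log^2m$, use \eqref{choice} with $y=\min\{2^{(A-C_1)/(8u)},m^{1/25}\}$.
Lemma \ref{L3} applies, and $\delta/(m^{-1/4}\sqrt{\log n})=y/\sqrt A\to\infty$.
If $\log n>v\log^2m$, then Theorem \ref{T3}(a), proved below, gives an error of at least $1/16$, while $m^{-1/4}\sqrt{\log n}\to0$. \done

\subsection{Proof of Theorem \ref{T3}}\label{appT3}

\emph{Lower bounds in (a) and (b).}
Take $\delta=1$, $H=\log m$, and $N=\lfloor(\log m)/64\rfloor$.
Then \eqref{Gam} implies \eqref{hide}, and $\tau_m\le u\log^2m/(2\log2)+C\log m$.
Apply Lemma \ref{L3} with $u$ arbitrarily close to $v$.

\medskip
\emph{Upper bounds.}
Fix $u\in(0,v)$ and $\eta\in(0,1/4)$. Put
\[
b=\lfloor m^{\eta/10}\rfloor,\quad J=b^2,\quad k=\lfloor m/(J+1)\rfloor,\quad h=k/m,\quad L=\lceil m^\eta\rceil,\quad M=\lfloor m^{1-2\eta}\rfloor,
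\]
and $t_j=jh$.
For $0\le j\le J$, take $M$ consecutive groups of $L$ ticks starting at tick $jk$.
Let $\hat X_j$ be the coordinatewise median of the $M$ group means of $Y$.
Define $\hat{I\beta}_1$ by \eqref{est}, now with
\[
Z_j=h^{-1/2}(\hat X_{j+1}-\hat X_j),\qquad\hat\Sigma_j=Z_{j,1}Z_j\mathbf 1\{|Z_j|\le\log^3m\}.
\]

Given $\cF_\infty$, each group mean of the noise has $L_p$ norm at most $C_pL^{-1/2}$ by (F1).
The probability that any of them exceeds $m^{-\eta/3}$ in norm is therefore at most $1/m$.
Apply Lemma \ref{L1} with $r=M/2$.
For every $j$, fewer than half of the group means exceed this level, except with probability
\begin{equation}\label{fail}
\exp\Big[-\frac{u(1-2\eta)+o(1)}{2\log2}\log^2m\Big].
\end{equation}

Let $\tau=\log^3m$ and $Z_j^*=h^{-1/2}(X^c_{t_{j+1}}-X^c_{t_j})$.
Outside a further event of probability $Cme^{-\tau}$, the following hold:
\begin{enumerate}
\item[(i)] $\Lambda$ has at most $C\tau$ jumps, and $\max_j|Z_j^*|\le C\sqrt\tau$;
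\item[(ii)] $X^c$ oscillates by at most $m^{-\eta/3}$ over each averaging stretch, whose length is at most $2m^{-\eta}$;
\item[(iii)] in each window, $\beta$ oscillates by at most $C\sqrt{\tau/b}$, and $|b^{-1}\sum_{j\in w}(Z^*_{j,1}Z_j^*-\Sigma_{t_j})|\le C\sqrt{\tau/b}$.
\end{enumerate}
The last bound follows from (F2), since the summands are conditionally sub-exponential with conditional means $O(\sqrt h)$.
The others follow from the bounded intensity and the sub-Gaussian increments.

For all but $C\tau$ indices, we then have $|Z_j-Z_j^*|\le Cbm^{-\eta/3}\le1/J$.
Hence $\sum_j|\hat\Sigma_j-Z^*_{j,1}Z^*_j|\le C\log^9m$.
In the notation of the proof of Theorem \ref{T1}, this gives $\max_w|E_w|\le C\sqrt{\tau/b}$.
The function $f$ is Lipschitz near $\bar\Sigma_w$, and $f(\bar\Sigma_w)$ is a weighted average of $\beta$ over the window.
The uncovered part of the day has length $O(1/J)$.
Thus
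\[
|\hat{I\beta}_1-I\beta_1|\le C\sqrt{\tau/b}<m^{-\eta/30},
\]
except with a probability of the form \eqref{fail}.
Taking $u$ close to $v$ and $\eta$ small proves the upper bounds in (b) and (c).
A union bound over days proves the upper bound in (a).

\medskip
\emph{Lower bound in (c).}
Take independent episodic noises $\tilde\chi^{(j)}$, $j\ge1$.
The $j$th uses $u=v+1/j$, $m=m_j$, $N=\lfloor(\log m_j)/64\rfloor$, and the signal $2^{j/2}\xi$, where $\xi$ is the AR(1) sequence with $\delta=1$ and $H=2^j\log m_j$.
This signal has variance at most $1/(2\log m_j)$, so \eqref{hide} holds.
Choose the $m_j$ increasing and so large that Proposition \ref{P1} applies and $\log m_j\ge4^j$.
Put
\[
\tilde\chi=\sum_{j\ge1}2^{-j/2}\tilde\chi^{(j)}.
\]
This sequence is stationary.
Given all starts and lengths, its coordinates are centered Gaussian with variances in $[1,5/4]$.
For independent pairs of $\sigma$-fields, the maximal correlation between the two joins is the supremum of the individual maximal correlations.
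This is the Cs\'aki--Fischer theorem; see \citet[Theorem 5.1]{Bra}.
Hence $\rho_k\le k^{-v}$, and $\tilde\chi$ satisfies Assumption \ref{A1} after scaling.

Use this noise with the two price models of Lemma \ref{L3} for $\delta=1$, fixing all bits at $0$ or at $1$.
Neither law depends on $m$.
At $m=m_j$, apply the one-day argument of that lemma to the episodes of layer $j$.
The other layers and the white noise of layer $j$ are independent additive terms common to $P_0$ and $P_1$, so \eqref{KL} still holds.
Every estimator thus has error at least $1/16$, under one of the two laws, with probability at least
\[
\exp\Big\{-\frac{v+1/j}{2\log2}\log^2m_j-C2^j\log m_j\Big\}=\exp\{-(c_v+o(1))\log^2m_j\}.
\]
This completes the proof. \done

\end{document}
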